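# Guaranteed Emergence of Hexagonal Grid Codes in Multi-Step Inverse Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent may visit far more places than its representation can name. A robot with a few hundred discrete codes, for example, may work on a floor with millions of positions. What does a multi-step inverse model learn when the world is larger than its codebook? We answer this for the AC-State objective of Lamb et al. (2022) in open $d$-dimensional gridworlds with exogenous noise. With $N$ codes and a horizon of order at least $N^{2/d}\log N$, every global minimizer discards the noise and encodes *position modulo a lattice*. This is exact on tori whose side is a multiple of $N$, and holds locally, up to a vanishing fraction of defects, in large rooms. The minimization is over all encoders, with no periodicity or latent dynamics imposed. As $N$ grows, the selected lattice approaches the dual of a densest lattice sphere packing. An agent that moves only along the axes of a square grid therefore has a hexagonal optimal code, like a module of grid cells. In dimensions 3, 8 and 24 the limits are the body-centered cubic, $E_8$ and Leech lattices.

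## 1 Introduction

Consider a robot wandering over a large floor while a television plays in the background. AC-State (Lamb et al., 2022) maps each camera image to one of $N$ codes. It trains this map by predicting the action at time $t$ from the codes at times $t$ and $t+k$, for all $k$ up to a horizon $K$. Its theory concerns a codebook large enough to give each position its own code. In practice $N$ is fixed before the size of the world is known, and Lamb et al. report in an ablation that performance declines gradually when $N$ is slightly too small.

Which positions share a code when $N$ is much too small? A natural guess is that neighboring positions do, so that the robot learns a coarse map. But a coarse map is almost useless for predicting actions, since the code rarely changes within $K$ steps.

We prove that the optimal encoder keeps full local resolution and wraps the floor around a small torus. Each code is active on a translate of one common lattice, and each action shifts the code by a fixed amount. The objective picks the torus on which a random walk mixes best, and in the plane this torus becomes hexagonal. Periodic hexagonal tuning is the signature of grid cells in the entorhinal cortex (Hafting et al., 2005). Here it follows from action prediction and a finite codebook.

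The result also has a practical consequence. The learned latent dynamics are exactly deterministic, although they identify positions that are far apart. Zero latent forward error is therefore no evidence that a codebook is large enough.

## 2 Prior Approaches

**Limitations of Guarantees for Inverse Models:** Efroni et al. (2022) and Lamb et al. (2022) used multi-step inverse models to filter exogenous noise. Levine et al. (2024) corrected the required horizon, exhibited failures under periodic dynamics, and added a latent forward loss. Levine et al. (2025) gave a finite-sample algorithm, and Bastankhah et al. (2026) studied related representations learned through empowerment. These analyses give the encoder as much capacity as its objective needs. The closest antecedent of our result is an example of Lamb et al., in which a one-step model folds a six-cycle onto three codes. That is a one-dimensional lattice code.

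**Limitations of Normative Theories of Grid Cells:** Mathis et al. (2015) optimize resolution over tuning curves built on a given lattice or packing. Waniek (2018) gives a packing argument for encoding transitions. Dorrell et al. (2023) and Xu et al. (2025) require movements to act consistently on the representation, and then explain hexagonal structure within that class. Banino et al. (2018) and Cueva and Wei (2018) observe grids in networks trained to integrate velocity, which Sorscher et al. (2019) explain through pattern formation. Dorrell and Whittington (2026) survey the area.

**Ideas Used from Elsewhere:** Our loss decomposition adapts the entropy identity for random walks of Kaimanovich and Vershik (1983). Hutter and Hansen (2022) asked when inverse models determine forward models. Lemma A.2 is a quantitative statement of that kind for codes that need not be Markov. The comparison of defects with crystals is a Peierls-type argument from statistical mechanics. The spectral extremality of the hexagonal torus *among flat tori* is classical (Berger, 1973; Montgomery, 1988).

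**Significance of This Work:** The new step is the reduction from all encoders to lattices, at a horizon independent of the size of the world. To our knowledge, this is the first characterization of the AC-State optimum with an undersized codebook, and the first derivation of a grid code from action prediction.

## 3 Exogenous Block MDP Setting

**Notation and Assumptions:** Fix $d\ge2$ and a finite set of moves $\mathcal A=-\mathcal A\subset\mathbb Z^d$ that contains $0$ and the coordinate unit vectors. Let $A=|\mathcal A|$ and $\rho=\max_{a\in\mathcal A}\|a\|_\infty$. The *standard gridworld* has only the $2d$ unit moves and the stay action $0$. Constants $C,c>0$ depend only on $\mathcal A$, and logarithms are natural.

**Definition 3.1 (Arena).** The control-endogenous state space $\mathcal S$ is one of the following:

- a *torus* $(\mathbb Z/L\mathbb Z)^d$, with $T(s,a)=s+a$;
- a *room*, meaning a finite subset of $\mathbb Z^d$, with $T(s,a)=s+a$ if $s+a\in\mathcal S$ and $T(s,a)=s$ otherwise.

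Actions $a_t$ are independent and uniform, and $s_{t+1}=T(s_t,a_t)$. The transition matrix $P$ of this walk is symmetric. We take the walk to be stationary, with $s_t$ uniform.

The exogenous state $e_t$ is a finite stationary Markov chain, independent of the walk and the actions. The agent observes $x_t\sim q(\cdot\mid s_t,e_t)$ in a finite set $\mathcal X$, and $s_t$ is a function of $x_t$.

**Assumption 3.2 (Mixing Noise).** There is an integer $m\ge1$ such that every function $h$ satisfies
$$\operatorname{Var}\big(\mathbb E[h(e_m)\mid e_0]\big)\le\tfrac12\operatorname{Var}h(e_0).$$

**Justification of Assumptions:** Every irreducible aperiodic noise chain satisfies Assumption 3.2 for some $m$, and our horizon depends only on $\log m$. Some such assumption is needed, since an encoder could use a frozen exogenous bit to shift its code at no cost. The random policy and the stay action both appear in the robot experiment of Lamb et al.

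**Goal:** We seek the global minimizers of the population objective when the number of codes is fixed and the arena is arbitrarily large.

## 4 AC-State with a Limited Codebook

Fix $N\ge2$. An encoder is any map $f:\mathcal X\to[N]$. A predictor is any family of distributions $g_k(\cdot\mid i,j)$ on $\mathcal A$, for $i,j\in[N]$. Summed over horizons, the AC-State objective is
$$\mathcal L(f,g)=\sum_{k=1}^K\mathbb E\big[-\log g_k(a_t\mid f(x_t),f(x_{t+k}))\big].\tag{1}$$
We call $f$ a *minimizer* if $(f,g)$ minimizes (1) for some $g$.

**Definition 4.1 (Lattice Code).** Let $\Lambda\subset\mathbb Z^d$ be a sublattice of index $N$. An encoder is the *lattice code* of $\Lambda$ if, for some bijection $\iota:[N]\to\mathbb Z^d/\Lambda$,
$$\iota(f(x_t))=s_t\bmod\Lambda\quad\text{almost surely.}$$

Every such $\Lambda$ contains $N\mathbb Z^d$, so this is well defined on a torus whenever $N$ divides $L$.

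Let $S_k$ be a sum of $k$ independent uniform moves in $\mathbb Z^d$, and let $H$ denote entropy. Define
$$\Delta(\Lambda)=\log N-H(S_K\bmod\Lambda),\qquad \Delta_\star=\min_{[\mathbb Z^d:\Lambda]=N}\Delta(\Lambda).$$
Thus $\Delta(\Lambda)$ measures how far the walk on $\mathbb Z^d/\Lambda$ is from uniform after $K$ steps. A lattice is *optimal* if it attains $\Delta_\star$. Our horizon condition is
$$K\ \ge\ C\,N^{2/d}\log(mN)\tag{2}$$
for a sufficiently large $C$. It involves neither $|\mathcal S|$ nor $|\mathcal X|$.

## 5 Theoretical Analysis

### 5.1 High Level Intuition for Theory

Summed over all horizons, $N$ codes can improve on blind guessing by at most $\log N$. The shortfall is an average of nonnegative local costs, one per position. A good lattice code has a shortfall that is exponentially small in $K/N^{2/d}$.

Now consider the predicted probability of the stay action. It gives the ratio between the chances of seeing a code after $k-1$ steps and after $k$ steps. Where the local cost is small, the chance after $K$ steps is close to $1/N$. Multiplying the ratios back to $k=1$ shows that the codes at a position determine those of its neighbors. Since translations commute, an encoder that obeys one such rule everywhere is a lattice code.

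A violation of the rule costs an inverse polynomial in $K$. It can help only polynomially many nearby positions, each by an exponentially small amount. So violations never pay. Full proofs are in Appendix A.

### 5.2 Every Optimal Encoder is a Lattice Code

**Theorem 5.1 (Exact periodicity).** *Suppose the arena is a torus whose side is a multiple of $N$, and (2) holds. Then the minimizers of (1) are exactly the lattice codes of optimal lattices. The minimum is $K\log A-\log N+\Delta_\star$.*

The conclusion survives an information penalty, as used by Lamb et al., and the forward loss of Levine et al. (2024). Note that $I(x_t;f(x_t))=H(f(x_t))$.

**Corollary 5.2.** *In the setting of Theorem 5.1, the minimizers are unchanged if we add*
$$w\,H(f(x_t))+w'\,H\big(f(x_{t+1})\mid f(x_t),a_t\big)$$
*to (1), for any $0\le w\le\frac12$ and $w'\ge0$.*

### 5.3 The Optimal Planar Lattice is Asymptotically Hexagonal

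Let $\Sigma$ be the covariance matrix of a uniform move, and let $\bar\Sigma=\Sigma/(\det\Sigma)^{1/d}$. The *shape* of an index-$N$ lattice $\Lambda$ is the covolume-one lattice $N^{-1/d}\bar\Sigma^{-1/2}\Lambda$. In the standard gridworld $\bar\Sigma$ is the identity, so the shape is just a rescaling.

**Theorem 5.3 (Limiting shape).** *Let $N\to\infty$ and $K/N^{2/d}\to\infty$, and choose any optimal lattice for each $N$. The shapes of these lattices form a precompact sequence. Every limit point is the dual of a densest lattice sphere packing of $\mathbb R^d$.*

The densest lattice packing is known and unique up to similarity in the dimensions below (Conway and Sloane, 1999; Cohn and Kumar, 2009). There the shapes converge up to isometry.

| Dimension | Densest lattice packing | Limiting shape of the code |
|---|---|---|
| 2 | hexagonal | hexagonal |
| 3 | face-centered cubic | body-centered cubic |
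| 4 | $D_4$ | $D_4$ |
| 8 | $E_8$ | $E_8$ |
| 24 | Leech | Leech |

In three dimensions this separates action prediction from the resolution criterion of Mathis et al. (2015), whose optimal lattice is face-centered cubic.

### 5.4 Rooms with Walls

Write $Q_r=\{-r,\dots,r\}^d$ and $R=\rho(K+1)$. For a room, let $\beta$ be the fraction of positions $s$ with $s+Q_{2R}\not\subset\mathcal S$. A cube of side $L$ has $\beta=O(K/L)$. For a torus, set $\beta=0$.

Given a map $\psi:\mathcal S\to[N]$ and a bijection $\iota:[N]\to\mathbb Z^d/\Lambda$, define
$$\mathrm{err}=\mathbb P\Big(f(x_t)\ne\psi(s_t)\ \text{ or }\ \iota(f(x_{t+1}))\ne\iota(f(x_t))+a_t\Big).$$
This counts both dependence on the noise and failure to track movement modulo $\Lambda$.

**Theorem 5.4 (Rooms).** *Assume (2). There are $\beta_0,C'>0$, depending only on $\mathcal A,N,K,m$, with the following property. In any room with $\beta\le\beta_0$, every minimizer admits an optimal lattice $\Lambda$ and maps $\psi,\iota$ such that*
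$$\mathrm{err}\le C'\beta\log(1/\beta).$$

The phase of the code may jump at defects, but a single lattice, with a single orientation, serves the whole room.

### 5.5 Short Horizons

The original two-level form of AC-State asks for the smallest codebook that attains the unrestricted minimum of (1). In the plane this also gives lattice codes. Here $K$ is only of order $\sqrt N$, and the shape need not be hexagonal.

**Proposition 5.5.** *Consider the standard planar gridworld on a torus whose side is a multiple of $N_K=2K^2+2K+1$. The smallest codebook attaining the minimum of (1) over all codebook sizes has $N_K$ codes. The encoders attaining it with $N_K$ codes are exactly the lattice codes of lattices that tile $\mathbb Z^2$ by $\ell_1$ balls of radius $K$.*

These lattices are the linear perfect Lee codes. One is the square lattice generated by $(K+1,K)$ and $(-K,K+1)$ (Golomb and Welch, 1970). Hexagonality therefore requires a condition on the horizon.

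## 6 Conclusion

In an open arena that exceeds its codebook, a long-horizon inverse model is optimized by a grid code. Noise invariance, deterministic latent dynamics, periodicity and the limiting hexagonal shape all follow from one prediction loss.

**Limitations and Future Work:** Our results concern global minimizers of the population loss, and we have run no experiments. The loss difference between well-shaped lattices is exponentially small in $K/N^{2/d}$, so training may find periodicity much more easily than the best shape. The proofs use the stay action. In the plane, we have not determined the minimizers for horizons between $\sqrt N$ and $N\log N$.

## References

- Banino, A., et al. (2018). Vector-based navigation using grid-like representations in artificial agents. *Nature* 557.
- Bastankhah, M., Broderick, S., Eysenbach, B. (2026). Learning to perceive the world through control. arXiv:2605.30656.
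- Berger, M. (1973). Sur les premières valeurs propres des variétés riemanniennes. *Compositio Math.* 26.
- Clozel, L., Oh, H., Ullmo, E. (2001). Hecke operators and equidistribution of Hecke points. *Invent. Math.* 144.
- Cohn, H., Kumar, A. (2009). Optimality and uniqueness of the Leech lattice among lattices. *Ann. of Math.* 170.
- Conway, J., Sloane, N. (1999). *Sphere Packings, Lattices and Groups*. Springer.
- Cueva, C., Wei, X.-X. (2018). Emergence of grid-like representations by training recurrent neural networks to perform spatial localization. *ICLR*.
- Dorrell, W., Latham, P., Behrens, T., Whittington, J. (2023). Actionable neural representations. arXiv:2209.15563.
- Dorrell, W., Whittington, J. (2026). If grid cells are the answer, what is the question? arXiv:2601.12424.
- Efroni, Y., Misra, D., Krishnamurthy, A., Agarwal, A., Langford, J. (2022). Provably filtering exogenous distractors using multistep inverse dynamics. *ICLR*.
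- Goldstein, D., Mayer, A. (2003). On the equidistribution of Hecke points. *Forum Math.* 15.
- Golomb, S., Welch, L. (1970). Perfect codes in the Lee metric and the packing of polyominoes. *SIAM J. Appl. Math.* 18.
- Hafting, T., et al. (2005). Microstructure of a spatial map in the entorhinal cortex. *Nature* 436.
- Hutter, M., Hansen, S. (2022). Uniqueness and complexity of inverse MDP models. arXiv:2206.01192.
- Kaimanovich, V., Vershik, A. (1983). Random walks on discrete groups: boundary and entropy. *Ann. Probab.* 11.
- Lamb, A., et al. (2022). Guaranteed discovery of control-endogenous latent states with multi-step inverse models. arXiv:2207.08229.
- Levine, A., Stone, P., Zhang, A. (2024). Multistep inverse is not all you need. arXiv:2403.11940.
- Levine, A., Stone, P., Zhang, A. (2025). Learning a fast mixing exogenous block MDP using a single trajectory. *ICLR*.
- Mathis, A., Stemmler, M., Herz, A. (2015). Probable nature of higher-dimensional symmetries underlying mammalian grid-cell activity patterns. arXiv:1411.2136.
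- Montgomery, H. (1988). Minimal theta functions. *Glasgow Math. J.* 30.
- Sorscher, B., Mel, G., Ganguli, S., Ocko, S. (2019). A unified theory for the origin of grid cells through the lens of pattern formation. *NeurIPS*.
- Waniek, N. (2018). Hexagonal grid fields optimally encode transitions in spatiotemporal sequences. *Neural Computation* 30.
- Xu, D., Gao, R., Zhang, W.-H., Wei, X.-X., Wu, Y. N. (2025). On conformal isometry of grid cells. *ICLR*.

## Appendix A: Detailed Theory

Fix a pair $(f,g)$ and define its *deficit*
$$\mathcal D=\mathcal L(f,g)-K\log A+\log N.$$
Let $U$ be the uniform distribution on codes, and set
$$V=|Q_R|,\qquad \tau=(6KA^3V)^{-2},\qquad W=9mKV.$$

Given the noise chain, draw $X_t(s)\sim q(\cdot\mid s,e_t)$ independently for all $t$ and $s$. We may realize the observations as $x_t=X_t(s_t)$. Put $\phi_t(s)=f(X_t(s))$. Then $(\phi_t)_{t\in\mathbb Z}$ is a stationary sequence of maps $\mathcal S\to[N]$, independent of the walk and the actions.

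### A.1 The Deficit is an Average of Local Costs

For a time $t$ and a position $s$, define
$$u_k(s,j)=\sum_{s'}P^k(s,s')\,\mathbf 1[\phi_t(s')=j].$$
Define two distributions on $\mathcal A\times[N]$ by
$$p_k(a,j)=\tfrac1A\,u_{k-1}(T(s,a),j),\qquad \hat p_k(a,j)=u_k(s,j)\,g_k(a\mid\phi_{t-k}(s),j).$$
Both have second marginal $u_k(s,\cdot)$. The *local cost* is
$$\ell_t(s)=\mathrm{KL}(u_K(s,\cdot)\,\|\,U)+\sum_{k=1}^K\mathrm{KL}(p_k\,\|\,\hat p_k).$$

**Lemma A.1.** *If $s$ is uniform and independent of $\phi$, then $\mathcal D=\mathbb E\,\ell_0(s)$.*

*Proof.* Take $t=0$ and let $h_k=\mathbb E\,H(u_k(s,\cdot))$, so that $h_0=0$. Given $\phi$ and $s_{-k}=s$, the pair $(a_{-k},f(x_0))$ has law $p_k$. The $k$-th term of (1) is therefore
$$\mathbb E\big[\mathrm{KL}(p_k\|\hat p_k)+H(p_k)-H(u_k(s,\cdot))\big]=\mathbb E\,\mathrm{KL}(p_k\|\hat p_k)+\log A+h_{k-1}-h_k.$$
The equality holds because $T(s,a)$ is uniform when $s$ and $a$ are. Summing over $k$ gives
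$$\mathcal L=K\log A-h_K+\sum_k\mathbb E\,\mathrm{KL}(p_k\|\hat p_k).\tag{3}$$
Finally, $\log N-h_K=\mathbb E\,\mathrm{KL}(u_K(s,\cdot)\|U)$. ∎

Call $s$ *interior* if $s+Q_R\subset\mathcal S$. On a torus, every position is interior. Pair the lattice code of $\Lambda$ with the exact inverse model of the walk on $\mathbb Z^d/\Lambda$, defined arbitrarily on unreachable pairs. Then $p_k=\hat p_k$ at interior positions, so
$$\ell_t(s)=\Delta(\Lambda)\quad\text{for every interior }s.\tag{4}$$

### A.2 Small Cost Forces a Local Rule

Call $(t,s)$ *good* if $s$ is interior and $\ell_t(s)\le\tau$. For fixed $g$, this is a property of the configuration $(s,\phi_{t-K},\dots,\phi_t)$.

**Lemma A.2.** *There is a deterministic map $F:[N]^K\times\mathcal A\to[N]$ such that every good $(t,s)$ satisfies*
$$\phi_t(s+a)=F(\phi_{t-1}(s),\dots,\phi_{t-K}(s);a)\quad\text{for all }a\in\mathcal A.$$

*Proof.* Take two good configurations, the second marked by primes. Suppose they have the same history $i_k=\phi_{t-k}(s)=\phi'_{t-k}(s')$ for $1\le k\le K$. Fix $a$ and let $j=\phi_t(s+a)$. It suffices to show that $\phi'_t(s'+a)=j$.

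For $1\le k\le K$, put $y_k=u_k(s,j)$ and $y'_k=u'_k(s',j)$. Put $y_0=1$ and $y'_0=\mathbf 1[\phi'_t(s'+a)=j]$.

We first bound $y_k$ from below. For $n\le K$, symmetry and Cauchy–Schwarz give
$$\mathbb P(S_{2n}=0)=\sum_v\mathbb P(S_n=v)^2\ge1/V.$$
Appending the move $a$ and at most one stay gives $y_k\ge\mathbb P(S_k=a)\ge1/(A^2V)$ for $1\le k\le K$. The same lower bound holds for $y_0$.

Set $\gamma_1=A\,g_1(a\mid i_1,j)$, and set $\gamma_k=A\,g_k(0\mid i_k,j)$ for $k\ge2$. Pinsker's inequality, applied to each term of the local cost, gives
$$|y_K-1/N|\le\sqrt\tau,\qquad |y_{k-1}-\gamma_ky_k|\le A\sqrt\tau\quad(1\le k\le K).\tag{5}$$
The same inequalities hold for $y'$, with the same $\gamma_k$.

Let $\delta_k=|y_k-y'_k|/y_k$ and $\xi=A^3V\sqrt\tau=1/(6K)$. By (5), $\delta_K\le2\xi$ and
$$y_{k-1}\delta_{k-1}\le\gamma_ky_k\delta_k+2A\sqrt\tau\le(y_{k-1}+A\sqrt\tau)\,\delta_k+2A\sqrt\tau.$$
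Dividing by $y_{k-1}$ gives $2+\delta_{k-1}\le(1+\xi)(2+\delta_k)$. Hence
$$2+\delta_0\le2(1+\xi)^{K+1}\le2e^{1/3}<3.$$
So $|1-y'_0|<1$, which forces $y'_0=1$. ∎

### A.3 The Local Rule Excludes Exogenous Noise

Let $\psi(s)$ be a most likely value of $\phi_0(s)$. Call $s$ *regular* if $(0,s)$ is good and $\phi_{-k}(s)=\psi(s)$ for $0\le k\le K$. Write $b(s)$ for the probability that $(0,s)$ is not good.

**Lemma A.3.** *Every interior $s$ satisfies $\mathbb P(s\text{ is not regular})\le9mK\,b(s)$.*

*Proof.* Let $Y=\phi_m(s)$. Iterating $F(\cdot\,;0)$ produces a guess $\hat Y$ from $\phi_0(s),\dots,\phi_{1-K}(s)$. The guess is correct if $(1,s),\dots,(m,s)$ are all good. Thus $\mathbb P(Y\ne\hat Y)\le m\,b(s)$.

Let $\mathcal G$ be generated by $(e_t,X_t)_{t\le0}$, and let $\pi_j=\mathbb P(Y=j)$. Take $h(e)=\mathbb P(Y=j\mid e_m=e)$, so that $\mathbb P(Y=j\mid\mathcal G)=\mathbb E[h(e_m)\mid e_0]$. By Assumption 3.2, this has variance at most $\frac12\pi_j(1-\pi_j)$. Since $\hat Y$ is $\mathcal G$-measurable,
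$$2\,\mathbb P(Y\ne\hat Y)=\sum_j\mathbb E\big(\mathbf 1[Y=j]-\mathbf 1[\hat Y=j]\big)^2\ge\tfrac12\sum_j\pi_j(1-\pi_j)\ge\tfrac12\big(1-\max_j\pi_j\big).$$
Hence $\mathbb P(\phi_t(s)\ne\psi(s))\le4m\,b(s)$ for every $t$. A union bound finishes the proof, as $1+4m(K+1)\le9mK$. ∎

### A.4 The Local Rule is Translation Modulo a Lattice

Put $M_a(i)=F(i,\dots,i;a)$. Every regular $s$ satisfies
$$\phi_0(s+a)=M_a(\phi_0(s)).\tag{6}$$
Call $s$ *perfect* if every point of $s+Q_R$ is a regular position.

**Lemma A.4.** *Suppose $\sqrt\tau<1/N$, and some position is perfect with positive probability. Then there are a nonrandom lattice $\Lambda$ of index $N$ and a bijection $\iota:[N]\to\mathbb Z^d/\Lambda$ such that $\iota(M_a(i))=\iota(i)+a$ for all $i$ and $a$. Every perfect position has $\ell_0(s)\ge\Delta(\Lambda)$.*

*Proof.* Fix a realization with a perfect position $s$. By Pinsker's inequality, $u_K(s,i)\ge1/N-\sqrt\tau>0$ for every $i$. So each code $i$ occurs at some $v\in s+Q_{\rho K}$.

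Both $v$ and $v+a$ are regular, so (6) gives $M_{a'}M_a(i)=\phi_0(v+a+a')$. Hence the maps $M_a$ commute, and $M_{-a}$ inverts $M_a$. The maps for the unit moves therefore define an action of $\mathbb Z^d$ on $[N]$, written $z\cdot i$. This action depends only on $F$.

Following a coordinate path inside the box, (6) gives
$$\phi_0(s+z)=z\cdot\phi_0(s)\qquad(z\in Q_R).\tag{7}$$
The action is transitive, because every code occurs. Applying (7) at $v$ and $v+a$ shows that $M_a(i)=a\cdot i$ for every $a\in\mathcal A$. A transitive action of $\mathbb Z^d$ on $N$ points is translation on $\mathbb Z^d/\Lambda$, where the stabilizer $\Lambda$ has index $N$. This gives $\iota$.

Equation (7) holds at every perfect position in every realization. There, $u_K(s,\cdot)$ is a relabeling of the law of $S_K\bmod\Lambda$. The first term of $\ell_0(s)$ thus equals $\Delta(\Lambda)$. ∎

### A.5 Lattice Codes Have Small Deficit

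The characters of $\mathbb Z^d/\Lambda$ are indexed by $\Lambda^*/\mathbb Z^d$, where $\Lambda^*$ is the dual lattice. Define
$$\hat\mu(\theta)=\frac1A\sum_{a\in\mathcal A}\cos(2\pi\theta\cdot a),\qquad\lambda(\Lambda)=\max_{\theta\in\Lambda^*\setminus\mathbb Z^d}|\hat\mu(\theta)|.$$
Pinsker's inequality gives the lower bound below. The inequality $\mathrm{KL}\le\chi^2$ and Parseval's identity give the upper bound:
$$\tfrac12\lambda(\Lambda)^{2K}\le\Delta(\Lambda)\le\sum_{0\ne\theta\in\Lambda^*/\mathbb Z^d}|\hat\mu(\theta)|^{2K}.\tag{8}$$

For $\theta\in[-\frac12,\frac12]^d$, the unit moves give $1-\hat\mu(\theta)\ge16|\theta|^2/A$. The stay action gives $\hat\mu(\theta)\ge-1+2/A$. On this cube, therefore,
$$|\hat\mu(\theta)|\le1-c|\theta|^2\le e^{-c|\theta|^2}.\tag{9}$$

**Lemma A.5.** *For any fixed $\kappa$, condition (2) with $C$ large enough implies $\Delta_\star\le(mNK)^{-\kappa}$.*

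*Proof.* Let $n=\lceil N^{1/d}\rceil$, and let $\Lambda$ be the kernel of $v\mapsto\sum_jn^{j-1}v_j\bmod N$. It has index $N$, and the box $\{0,\dots,n-1\}^d$ meets every coset.

A nontrivial character has mean zero. So for each $\theta\in\Lambda^*\setminus\mathbb Z^d$, some $v$ in the box has $\cos(2\pi\theta\cdot v)\le0$. This implies $|\theta|\ge1/(4n\sqrt d)$. By (8) and (9),
$$\Delta_\star\le N\exp(-cK/N^{2/d})$$
for a new constant $c$. Write $K=yN^{2/d}$. The required inequality is $cy\ge\log N+\kappa\log(mN^{1+2/d}y)$, which holds for all $y\ge C\log(mN)$. ∎

We have $V\ge K^d\ge N^2$, and $W/\tau$ is bounded by a polynomial in $m$ and $K$. So we may choose $C$ such that (2) implies
$$\sqrt\tau<1/N,\qquad\Delta_\star\le\tau/(4W).\tag{10}$$

### A.6 Defects Cost More Than They Save

**Proposition A.6 (Stability).** *Assume (2) and $\beta\le\frac14$. Let $\eta=\mathcal D-\Delta_\star$, and suppose $\eta\le\tau/(4W)$. Then there are $\Lambda,\iota,\psi$ with*
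$$0\le\Delta(\Lambda)-\Delta_\star\le4(\eta+\beta\Delta_\star),\qquad\mathrm{err}\le2\beta+12mK\eta/\tau.$$

*Proof.* For uniform $s$, let $b=\mathbb P(\ell_0(s)>\tau)$ and $p=\mathbb P(s\text{ is perfect})$. If $s+Q_{2R}\subset\mathcal S$, then all of $s+Q_R$ is interior. Lemma A.3 and a union bound over $Q_R$ therefore give
$$p\ge1-\beta-Wb.$$
By Lemma A.1, Markov's inequality and (10), we have $b\le\mathcal D/\tau\le1/(2W)$. Hence $p\ge\frac14$, and Lemma A.4 supplies $\Lambda$ and $\iota$.

A position with $\ell_0(s)>\tau$ is not perfect, and all local costs are nonnegative. So
$$\Delta_\star+\eta\ \ge\ \tau b+p\,\Delta(\Lambda)\ \ge\ \tau b+\tfrac14\big(\Delta(\Lambda)-\Delta_\star\big)+(1-\beta-Wb)\Delta_\star.$$
Using $W\Delta_\star\le\tau/4$, we obtain
$$3\tau b+\Delta(\Lambda)-\Delta_\star\le4(\eta+\beta\Delta_\star).\tag{11}$$

If $s_{-1}$ is regular, then $f(x_{-1})=\psi(s_{-1})$, and (6) gives $f(x_0)=M_{a_{-1}}(f(x_{-1}))$. Since $s_{-1}$ is uniform and independent of $\phi$, Lemma A.3 gives $\mathrm{err}\le\beta+9mKb$. Now apply (11) and the bound $12mK\Delta_\star/\tau\le1$, which follows from (10). ∎

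**Proof of Theorem 5.1.** Here $\beta=0$, so Proposition A.6 rules out $\eta<0$. By (4), the lattice code of each optimal lattice attains $\eta=0$.

Conversely, if $\eta=0$, the proposition gives an optimal $\Lambda$ with $\mathrm{err}=0$. Then $f(x_t)=\psi(s_t)$ almost surely, and $\iota\psi(s+a)=\iota\psi(s)+a$ for all $s$ and $a$. So $\iota\psi(s)-s$ is constant modulo $\Lambda$, and we absorb the constant into $\iota$. ∎

**Proof of Theorem 5.4.** Assume $\beta\le\frac14$. Take the lattice code of an optimal lattice, and replace the predictor $g_k$ used in (4) by $(1-\beta)g_k+\beta/A$. An interior position now costs at most $\Delta_\star-K\log(1-\beta)$. Any other position costs at most $\log N+K\log(A/\beta)$. Hence every minimizing pair has
$$\eta\le2K\beta+\beta\log N+K\beta\log(A/\beta).$$
For small $\beta$, Proposition A.6 applies and gives the bound on $\mathrm{err}$. Its bound on $\Delta(\Lambda)-\Delta_\star$ tends to zero with $\beta$. There are finitely many lattices of index $N$, so $\Lambda$ is optimal once $\beta$ is small enough. ∎

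**Proof of Corollary 5.2.** Let $\nu$ be the law of $f(x_t)$, and let $B=\mathrm{KL}(\nu\|U)$. Up to a constant, the new objective is $\mathcal D-wB$ plus a nonnegative forward term. Optimal lattice codes give it the value $\Delta_\star$. So a pair minimizing the new objective has $\mathcal D-wB\le\Delta_\star$.

Since $\nu=\mathbb E\,u_K(s,\cdot)$, convexity and Lemma A.1 give $B\le\mathcal D$. Together with Theorem 5.1 and $w\le\frac12$, this yields $0\le\eta\le\min(B,\Delta_\star)$. Proposition A.6 then gives $\mathrm{err}\le12mK\eta/\tau$.

Identify codes with $\mathbb Z^d/\Lambda$, and let $\mu$ be the law of a move. The action $a_t$ is independent of $f(x_t)$, so $\|\nu-\nu*\mu\|_2\le2\,\mathrm{err}$. Also $N\Lambda^*\subset\mathbb Z^d$, so (9) gives $1-\lambda(\Lambda)\ge c/N^2$. By Parseval's identity,
$$\eta\le B\le N\|\nu-U\|_2^2\le\frac{4N\,\mathrm{err}^2}{(1-\lambda(\Lambda))^2}\le\frac{576\,N^5m^2K^2}{c^2\tau^2}\,\Delta_\star\,\eta.$$
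By Lemma A.5, we may choose $C$ in (2) so that the coefficient of $\eta$ on the right is below one. Then $\eta=0$, and Theorem 5.1 shows that $f$ is an optimal lattice code. All such codes have the same objective value. ∎

### A.7 The Shape of the Optimal Lattice

We use the following consequence of the equidistribution of Hecke points (Clozel et al., 2001; Goldstein and Mayer, 2003).

> For $d\ge2$ and every covolume-one lattice $\Gamma\subset\mathbb R^d$, there are sublattices $\Lambda'_N\subset\mathbb Z^d$ of index $N$ with $N^{-1/d}\Lambda'_N\to\Gamma$ as $N\to\infty$.

**Proof of Theorem 5.3.** Let
$$r(\Lambda)=N^{2/d}\min_{0\ne\theta\in\Lambda^*}\theta^\top\bar\Sigma\theta.$$
This is the squared length of a shortest vector in the dual of the shape of $\Lambda$. It is at most the Hermite constant $r_\star$, which is attained exactly by the densest lattice packings. With $\alpha=2\pi^2(\det\Sigma)^{1/d}$, we claim that, uniformly in $\Lambda$,
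$$-\log\lambda(\Lambda)=\alpha\,r(\Lambda)\,N^{-2/d}+O(N^{-4/d}).\tag{12}$$

Near zero, $-\log\hat\mu(\theta)=2\pi^2\theta^\top\Sigma\theta+O(|\theta|^4)$. A vector attaining $r(\Lambda)$ has length $O(N^{-1/d})$, so it lies outside $\mathbb Z^d$ for large $N$. This proves "$\le$" in (12). A vector attaining $\lambda(\Lambda)$ can be taken in $[-\frac12,\frac12]^d$. By (9) and the inequality just proved, it also has length $O(N^{-1/d})$. The same expansion then proves "$\ge$".

By the quoted fact, choose index-$N$ lattices $\Lambda'_N$ with $r(\Lambda'_N)\to r_\star$. Let $k=\lceil N^{2/d}\rceil$, which is at most $K$ for large $N$. By (8) and (9),
$$\Delta(\Lambda'_N)\le\lambda(\Lambda'_N)^{2K-2k}\sum_{\theta\in(\Lambda'_N)^*}e^{-2ck|\theta|^2}=O\big(\lambda(\Lambda'_N)^{2K}\big).$$
The sum is bounded because the points of $\sqrt k\,(\Lambda'_N)^*$ are uniformly separated. The factor $\lambda(\Lambda'_N)^{-2k}$ is bounded by (12).

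If $\Lambda_N$ is optimal, the lower bound in (8) now gives $\lambda(\Lambda_N)^{2K}=O(\lambda(\Lambda'_N)^{2K})$. Taking logarithms and using (12),
$$r(\Lambda_N)\ge r(\Lambda'_N)-O(N^{-2/d})-O(N^{2/d}/K)\longrightarrow r_\star.$$
By Mahler's compactness criterion, the dual shapes are precompact. Every limit point attains $r_\star$, since the shortest length is continuous. Duality is also continuous, which completes the proof. ∎

### A.8 Short Horizons

**Proof of Proposition 5.5.** The support of $S_K$ is the $\ell_1$ ball of radius $K$. It has $N_K$ points and embeds in the torus. For any codebook size, (3) gives
$$\mathcal L\ge K\log A-H(S_K).$$
Equality holds exactly when, almost surely, $\phi_0$ is injective on every such ball and $p_k=\hat p_k$ for all $k$ and $s$. Equality therefore requires $N\ge N_K$. By (4), the lattice code of any tiling lattice attains it. Such a lattice exists by the Golomb–Welch construction.

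Now suppose equality holds with $N=N_K$. Redefine *good* to mean that $p_k=\hat p_k$ for all $k$ and that $u_K(s,\cdot)$ has full support. Almost surely, every $(t,s)$ is good.

Lemma A.2 remains true with this definition. In its notation, $1=y_0=y_K\prod_k\gamma_k$, so $y'_0=y'_K\prod_k\gamma_k>0$. Lemma A.3 and the construction of $\Lambda$ in Lemma A.4 use only Lemma A.2 and full support. So every position is almost surely regular, and (6) shows that $f$ is a lattice code. It is injective on a ball of $N_K$ points and its lattice has index $N_K$, so the balls tile. ∎
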